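# Trace Invariants of Degree at Most Two Are Optimal for Small-Memory Streaming Detection in Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the detection of a rank-one spike of strength $\beta$ in a tensor of order $k\ge3$ with $N$ entries and i.i.d. standard Gaussian noise. The shortest axis has length $n$, and $N\le n^{O(1)}$. The melon trace invariant detects the spike for $\beta\gg N^{1/4}$ while storing a single number. We prove an unconditional limit on how far this can be improved.

The limit applies to algorithms that read the entries in any order fixed in advance, the same in every pass. They may use one pass and $n^{1-\varepsilon}$ bits, or $p$ passes and $s$ bits with $ps\le n^{1/3-\varepsilon}$. For a symmetric spike of odd order, the exponents $1$ and $1/3$ become $1/2$ and $1/4$. At $\beta=\lambda N^{1/4}$ with $\lambda>0$ fixed, we find the exact limiting power of the best such test, in the worst case over the spike. It is the power of a combination of trace invariants of degree at most two, and one pass with $O(\log n)$ bits attains it.

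For a spike $v_1\otimes\cdots\otimes v_k$, the melon itself is optimal. For a spike $v^{\otimes3}$, the signal it needs can be divided by $15^{1/4}$ and by no more. We also obtain one-pass memory lower bounds that grow polynomially as $\beta$ falls below $N^{1/4}$.

## 1 Introduction

A large tensor is often easier to read than to store, so it is useful to know what can be learned by scanning its entries with little memory. We study this question for tensor PCA (Richard & Montanari (2014)), with a symmetric or an asymmetric spike:

$$\text{(S)}\quad \mathbf T=\beta\, v^{\otimes k}+\mathbf Z,\qquad\qquad \text{(A)}\quad \mathbf T=\beta\, v_1\otimes\cdots\otimes v_k+\mathbf Z. \tag{1}$$

Here $v\in\mathbb R^n$ and $v_l\in\mathbb R^{n_l}$ are unknown unit vectors. In both models $\mathbf Z$ has i.i.d. $\mathcal N(0,1)$ entries. The task is to distinguish $\mathbf T$ from $\mathbf Z$.

The paper *A new framework for tensor PCA based on trace invariants*, cited below as [TI], attaches a test to each graph that describes a contraction of copies of $\mathbf T$. Its simplest graph, the melon, gives the sum of the squared entries. This test works at the scale $\beta\asymp n^{k/4}$ in linear time with $O(1)$ registers. Theorem 4 of [TI] uses a variance computation to argue that no other single graph improves on this scale. That leaves open what an arbitrary algorithm with comparable resources can do.

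**Related work.** Lower bounds for low-degree polynomials, and hence for linear combinations of invariants, are due to Kunisky et al. (2019; 2024). They do not cover small-memory algorithms, whose output can have very high degree. In the other direction, Li (2025) and Kothari & Xu (2025) show that polynomial time suffices to detect a symmetric sign spike with vanishing error at $\beta=\lambda n^{k/4}$, for every fixed $\lambda>0$. So polynomial running time alone imposes no limit on the constant.

The closest memory bounds that we know are those of Dudeja & Hsu (2024). They concern estimation from a stream of many independent weak copies of the tensor, and their exponent $\lceil(k+1)/2\rceil$ reappears in (2) below. Their algorithms never see an entry of the averaged tensor, so their bounds do not apply to a scan of $\mathbf T$. Garg et al. (2020) treat streams of independently sampled constraints, and Garg et al. (2026) treat sparse planted structures. These works bound the resources needed for success. They do not identify an optimal power curve.

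Our proof borrows three ideas. Splitting an expansion at the first position where it reaches a given degree is due to Forbes & Kelley (2018), who build on Haramaty et al. (2018). We apply it to the likelihood ratio rather than to the program. Controlling a short message by hypercontractivity goes back to Kahn et al. (1988) and Gavinsky et al. (2007). Replacing one block of a stream at a time is a standard device (Kapralov et al. (2015)).

Our contribution is a comparison theorem. A small-memory algorithm cannot distinguish the spike from a scrambled signal that keeps only the correlations seen by invariants of degree one and two. The main estimate is a maximal inequality for graphs with open edges, the objects that [TI] introduces for recovery. Each open edge loses a power of $n$ when it has to pass through the memory.

**Notations.** $N$ is the number of entries of $\mathbf T$. In model (A), $n=\min_l n_l$. We write

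$$\lambda=\beta N^{-1/4},\qquad \mu=\beta N^{-1/2}.$$

The letter $g$ denotes a standard Gaussian variable, $\Phi$ is its distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The law of $\mathbf Z$ is $Q$. The size of a test is its probability of declaring a spike under $Q$.

**Convention on constants.** We fix $k\ge3$, $K\ge k$, $\lambda_0>0$ and $0<\varepsilon<1/4$, and let $n\to\infty$. Throughout, $N\le n^K$ and $1\le\beta\le\lambda_0N^{1/4}$. Constants $C$ may depend on these fixed parameters and on the degree $d$ under discussion. No constant or error term depends on the algorithm or on its reading order.

## 2 General Framework for Detection with Small Memory

### 2.1 What may an algorithm do?

An algorithm chooses an order of the $N$ positions before seeing the data. It then makes $p$ passes in that order, keeping a state of $s\ge1$ bits. Each new state is an arbitrary measurable function of the old state, the pass number, the position and the exact real entry. The output is a function of the final state $M$. A randomized algorithm may also use a free random seed, independent of the data, which may determine the order.

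Put $a=1/2$ in model (S) with $k$ odd, and $a=1$ in all other cases. Define

$$s_*=\frac{n^a}{\lambda^2}=\frac{n^{\lceil (k+1)/2\rceil}}{\beta^2}\ \text{ in (S)},\qquad s_*=\min\Big(\frac{nN}{\beta^4},\frac N{\beta^2}\Big)\ \text{ in (A)}. \tag{2}$$

For fixed $\lambda>0$ we have $s_*\asymp n^a$. We call an algorithm **small** if

$$\text{(i)}\ \ p=1\ \text{ and }\ s\le n^{-\varepsilon}s_*,\qquad\text{or}\qquad \text{(ii)}\ \ ps\le n^{a/(2a+1)-\varepsilon}.$$

### 2.2 What does it see of the spike?

The lower bounds use spikes with random signs. Let the set of *sites* be $V=[n]$ in (S), and the disjoint union of $[n_1],\dots,[n_k]$ in (A). A position $e=(e_1,\dots,e_k)$ has $k$ *slots*, each carrying a site.

For a set $F$ of positions, let $\partial F$ be the set of sites that occur an odd number of times in the slots of $F$. Write $\partial e=\partial\{e\}$. For $x\in\{\pm1\}^V$ and $S\subseteq V$, put $x^S=\prod_{i\in S}x_i$. Let $P_x$ be the law of

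$$T_e=\mu\,x^{\partial e}+Z_e .$$

This is model (1) with normalized sign vectors. The symbol $\mathbb E_x$ denotes the uniform average over $x$.

The *class* of $S$ is $\mathcal E_S=\{e:\partial e=S\}$, and $N_S=|\mathcal E_S|$. All entries of a class have the same mean. In (A), each position forms its own class.

Suppose the stream is divided into consecutive blocks $B_1,\dots,B_r$. A *cell* is a nonempty set $B_i\cap\mathcal E_S$ with $S\neq\emptyset$. The **scrambled law** $P'$ gives each cell an independent uniform sign $\xi$, and gives its entries the mean $\mu\xi$. Entries of $\mathcal E_\emptyset$ keep the mean $\mu$. The noise is unchanged.

**Theorem 1.** *For every reading order there is a division into blocks with the following property. For every deterministic small algorithm using that order and every function $\psi$ with values in $[0,1]$,*

$$\big|\mathbb E_x\mathbb E_{P_x}\psi(M,x)-\mathbb E_x\mathbb E_{P'}\psi(M,x)\big|\le Cn^{-\varepsilon/(64K)}.$$

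Since $P'$ does not involve $x$, the final state is nearly independent of the spike.

### 2.3 Optimal Power for a General Algorithm

Define $\sigma\ge 0$ by

$$\sigma^2=\lambda^2\,\mathbb E g^k+\tfrac12\lambda^4\operatorname{Var}(g^k)\ \text{ in (S)},\qquad \sigma^2=\tfrac12\lambda^4\ \text{ in (A)}. \tag{3}$$

**Theorem 2.** *Fix $\alpha\in(0,1)$. Every small test, possibly randomized, of size at most $\alpha+o(1)$ satisfies*

$$\mathbb E_x\,P_x(\text{a spike is declared})\le\Phi(\sigma-z_\alpha)+o(1).$$

*In particular, its worst-case power over unit spikes obeys the same bound.*

The matching test uses the class sums $\Sigma_S=\sum_{e\in\mathcal E_S}T_e$.

> **Algorithm 1: Detection by class sums**
>
> **Input:** The entries of $\mathbf T$, one class after another.
>
> **Goal:** Detection at size $\alpha$.
>
> 1. If some entry has $|T_e|>\log n$, declare a spike.
> 2. Otherwise accumulate $W=\mu\Sigma_\emptyset+\frac{\mu^2}{2}\sum_{S\ne\emptyset}(\Sigma_S^2-N_S)$.
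>
> **Result:** Declare a spike if $W>\sigma z_\alpha$.

In (A), $W$ is the centered and rescaled melon. In (S), it is the streaming counterpart of

$$\widetilde W=\mu\,\mathbb E_{\mathbf g}\langle\mathbf T,\mathbf g^{\otimes k}\rangle+\tfrac{\mu^2}{2}\operatorname{Var}_{\mathbf g}\langle\mathbf T,\mathbf g^{\otimes k}\rangle-\text{const},$$

where $\mathbf g\sim\mathcal N(0,I_n)$ and the constant makes $\mathbb E_Q\widetilde W=0$. By Wick's formula, $\widetilde W$ is a linear combination of trace invariants of degree at most two.

**Theorem 3.** *Fix $\lambda>0$ and $\alpha\in(0,1)$. Algorithm 1 can be run in one pass with $O(\log n)$ bits. Its size tends to $\alpha$, and its worst-case power over unit spikes tends to $\Phi(\sigma-z_\alpha)$. In (S), the test $\widetilde W>\sigma z_\alpha$ has the same limiting size and power.*

## 3 Some Applications of This Framework

### 3.1 The melon graph and axes of different dimensions

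In (A), Algorithm 1 works in every reading order. Theorems 2 and 3 therefore show that the melon test is optimal among small algorithms for every order, at every size $\alpha$ and every fixed $\lambda>0$. Its limiting power is $\Phi(\lambda^2/\sqrt2-z_\alpha)$. Raising the memory of a one-pass algorithm from $O(\log n)$ to $n^{1-\varepsilon}$ bits does not change this value.

### 3.2 Melons and tadpoles together

In (S) with $k=3$, the statistic $\widetilde W$ is an affine function of

$$\sum_{\pi\in\mathfrak S_3}\sum_{i_1,i_2,i_3}T_{i_1i_2i_3}T_{i_{\pi(1)}i_{\pi(2)}i_{\pi(3)}}+\sum_i\Big(\sum_j (T_{ijj}+T_{jij}+T_{jji})\Big)^2 .$$

This is a sum of six melons and nine tadpoles, and $\sigma^2=15\lambda^4/2$. The plain melon has the power curve of Section 3.1, because its law depends only on the norm of the spike. So, with the best reading order, a small algorithm matches the melon's power using a signal smaller by the factor $15^{1/4}\approx1.97$. No larger factor is possible.

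### 3.3 Memory below the threshold

**Corollary 4.** *If $1\le\beta=o(N^{1/4})$, the worst-case power of a small test exceeds its size by at most $o(1)$.*

For example, take an $n\times n\times n$ tensor with $\sqrt n\le\beta=o(n^{3/4})$. One-pass detection then needs more than $n^{2-\varepsilon}/\beta^2$ bits in (S), and more than $n^{4-\varepsilon}/\beta^4$ bits in (A).

### 3.4 Handling an unknown noise level

The melon test requires precise knowledge of the noise variance. In (A), every small algorithm shares this weakness.

**Corollary 5.** *In (A), let $\lambda>0$ be fixed and arbitrarily large. No small test distinguishes $\mathbb E_xP_x$, with advantage bounded away from zero, from pure Gaussian noise of variance $1+\lambda^2N^{-1/2}$.*

### 3.5 When does the memory start to retain the spike?

**Proposition 6.** *Fix $\lambda>0$. In both models there are a reading order, a one-pass algorithm with $O(n^a\log^2n)$ bits and a function $\psi$ for which the difference in Theorem 1 tends to $1$, whatever the blocks.*

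Thus the one-pass exponent $a$ in Theorem 1 is exact.

## 4 Conclusion

At the scale $N^{1/4}$, trace invariants of degree at most two give the best worst-case detection power available to small streaming algorithms. Proposition 6 shows that the comparison behind this result stops at $n^{a+o(1)}$ bits. It does not show that the power improves there, and we do not determine the least memory at which it does. We also do not claim that the multi-pass exponents are optimal. Adaptive reading orders, and orders that change between passes, are not covered.

## References

[TI] Anonymous. A new framework for tensor PCA based on trace invariants. Manuscript under double-blind review.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024. arXiv:2204.07526.

M. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018. arXiv:1808.06265.

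S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

S. Garg, P. Kothari, and R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. *RANDOM*, 2020.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *SIAM Journal on Computing*, 2018.

J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

M. Kapralov, S. Khanna, and M. Sudan. Streaming lower bounds for approximating MAX-CUT. *SODA*, 2015.

P. Kothari and J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061, 2025.

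D. Kunisky, C. Moore, and A. Wein. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735, 2024.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

R. Latała. Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*, 34(6):2315–2331, 2006.

Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904, 2025.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

## A Useful Theorems

- **Hypercontractivity** (O'Donnell (2014), Chapters 9 and 11). Let $h$ be a polynomial of degree at most $d$ in independent uniform signs or standard Gaussians. Then $\|h\|_q\le q^{d/2}\|h\|_2$ for $q\ge1$.

- **Level inequality.** Let $f:\{\pm1\}^V\to[0,1]$, and let $f^{=j}$ be its Fourier part of degree $j$. For $q\ge2$,
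$$\|f^{=j}\|_2\le q^{j/2}(\mathbb Ef)^{1-1/q}. \tag{4}$$
This follows from hypercontractivity and $\|f^{=j}\|_2^2\le\|f\|_{q/(q-1)}\|f^{=j}\|_q$.

- **Latała's inequality** (Latała (2006), Theorem 1). For independent standard Gaussians $g^{(b)}_i$, a real array $\mathsf A$ and $q\ge2$,
$$\Big\|\sum \mathsf A_{i_1\dots i_d}\,g^{(1)}_{i_1}\cdots g^{(d)}_{i_d}\Big\|_q\le C_d\sum_{\mathcal P}q^{|\mathcal P|/2}\|\mathsf A\|_{\mathcal P}. \tag{5}$$
The sum is over partitions $\mathcal P$ of $[d]$. The norm $\|\mathsf A\|_{\mathcal P}$ is the supremum of $\langle\mathsf A,\bigotimes_{I\in\mathcal P}y_I\rangle$ over arrays $y_I$, indexed by $(i_b)_{b\in I}$, of Euclidean norm at most $1$.

## B The Reference Measure

**Class sizes.** In (S), $N_S\asymp n^{(k-|S|)/2}$ when $k-|S|$ is even and nonnegative, and $N_S=0$ otherwise. In (A), $N_S\le1$ and $N_\emptyset=0$. In both models,

$$N_\emptyset\le C\sqrt N,\qquad \max_{S\ne\emptyset}N_S\le C\sqrt{N/n},\qquad \sum_SN_S^2\le CN. \tag{6}$$

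Moreover,

$$\mu^2N_\emptyset+\tfrac12\mu^4\sum_{S\neq\emptyset}N_S^2=\sigma^2+o(1). \tag{7}$$

In (A) this is immediate. In (S) it follows from $\sum_SN_Sx^S=(\sum_ix_i)^k$, Parseval's identity, and the convergence of the moments of $n^{-1/2}\sum_ix_i$ to those of $g$.

**Densities.** Let $R$ be the law under which the entries are i.i.d. with distribution $\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$. Put $Y_e=\tanh(\mu T_e)$ and $Y_F=\prod_{e\in F}Y_e$. Since $e^{\pm z}=\cosh z\,(1\pm\tanh z)$,

$$\frac{dP_x}{dR}=\prod_e(1+x^{\partial e}Y_e)=\sum_Fx^{\partial F}Y_F. \tag{8}$$

Under $R$, the $Y_e$ are i.i.d. and symmetric. We have $|Y_e|\le\mu|T_e|$, and $\mu\le1$ for large $n$. The even moments of a sign are at most those of $g$. Hence

$$0\le\mathbb E_RY_e^m\le\mathbb E(2\mu g)^m\qquad\text{for every integer }m\ge0. \tag{9}$$

The $Y_F$ are orthogonal, with $\mathbb E_RY_F^2=\gamma^{2|F|}$, where $\gamma^2\le4\mu^2\le CN^{-1/2}$.

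**Blocks.** Set

$$\kappa=\frac{\varepsilon}{8K},\qquad \rho=n^{-\kappa/2}.$$

Number the positions $1,\dots,N$ in reading order, and give $e$ the weight $N_{\partial e}/N$. By (6), the total weight is at most $C$, and each weight is at most $\rho/2$ for large $n$. Cutting greedily gives consecutive blocks $B_1,\dots,B_r$ of weight at most $\rho$, with $r\le C/\rho$. These are the blocks of Theorem 1. Each block $B$ satisfies

$$\sum_S|B\cap\mathcal E_S|^2\le\sum_{e\in B}N_{\partial e}\le N\rho. \tag{10}$$

## C Proofs

We first state three lemmas and derive the results of the main text from them. The lemmas are proved at the end. The integer $d\ge1$ is fixed in each.

**Lemma 7.** *For every block $B$ and every $S\subseteq V$,*

$$\gamma^{2d}\,\#\{F\subseteq B:|F|=d,\ \partial F=S\}\le C\rho^{d/2}.$$

**Lemma 8.** *Let $\mathcal F$ be any family of $d$-sets of positions with $|\partial F|=j\ge1$. Let $q\ge2$ be even. Take at most $2^q$ functions $\phi_m$ on the $j$-subsets of $V$, each with $\sum_S\phi_m(S)^2\le1$. Then*

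$$\mathbb E_R\max_m\Big|\sum_{F\in\mathcal F}\phi_m(\partial F)Y_F\Big|\le C(\log n)^{d/2}\,\Gamma^{1/2},\qquad \Gamma=\max\prod_{i=1}^{\ell}\Big(q\min\big(s_*^{-1},n^{-j_i/2}\big)\Big).$$

*The maximum defining $\Gamma$ is over $1\le\ell\le d$ and integers $j_1,\dots,j_\ell\ge2a$ with $\sum_ij_i\ge j$.*

**Lemma 9.** *Fix a deterministic small algorithm, a function $\psi$ as in Theorem 1, a block $B$, a position $t\in B$, and arbitrary values of the entries before $B$. Let $y$ denote the entries in $B\cap[1,t]$, drawn from $R$. Let $f(y,x)$ be the expectation of $\psi(M,x)$ when the entries after $t$ are drawn from $P_x$. For a family $\mathcal F$ of $d$-subsets of $B\cap[1,t]$ with $|\partial F|=j$, put*

$$\Delta=\mathbb E_y\mathbb E_x\Big[f(y,x)\sum_{F\in\mathcal F}x^{\partial F}Y_F\Big].$$

*Then $|\Delta|\le Cn^{Kj/2}\rho^{d/4}$. If $j\ge1$, then also $|\Delta|\le C(\log n)^{d/2}n^{-\kappa j}$.*

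**Proof of Theorem 1.** Put $J=\lceil(K+2)/\kappa\rceil$. Fix an integer $D\ge3$ with $\kappa D/8\ge KJ/2+K+2$. Define

$$L_{x,i}=\prod_{e\in B_i}(1+x^{\partial e}Y_e),\qquad \Lambda_i=\sum_{F\subseteq B_i,\ |F|<D,\ \partial F=\emptyset}Y_F .$$

The function $\Lambda_i$ does not depend on $x$. We compare both laws with the signed density $\prod_i\Lambda_i$.

*Step 1: the scrambled law.* Averaging over the signs of the cells gives $dP'/dR=\prod_iL_i'$. Here $L'_i$ is the sum of $Y_F$ over the sets $F\subseteq B_i$ that meet every cell in an even number of positions.

The expansions of $\Lambda_i$ and $L_i'$ contain the same sets of size at most two. These are the empty set, the singletons of $\mathcal E_\emptyset$, and the pairs lying in one class. Let $w_i$ be the sum of $\gamma^{2|F|}$ over the nonempty ones. By (6),

$$\sum_iw_i\le\gamma^2N_\emptyset+\gamma^4\sum_SN_S^2\le C.$$

Let $w_i'$ be the sum of $\gamma^{2|F|}$ over the sets of size at least three that occur in either expansion. Lemma 7 bounds the contribution of $\Lambda_i$ by $C\rho^{3/2}$. For $L_i'$, put

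$$h=|B_i\cap\mathcal E_\emptyset|+\sum_{S\ne\emptyset}|B_i\cap\mathcal E_S|\,\xi_S$$

with independent signs $\xi_S$. By hypercontractivity and (10), the number of $d$-sets in $L_i'$ is at most

$$\mathbb Eh^d/d!\le(dN\rho)^{d/2}/d!\le(9N\rho)^{d/2}.$$

This holds for every $d$. Summing a geometric series gives $w_i'\le C\rho^{3/2}$, and therefore $\sum_iw_i'\le C\rho^{1/2}$.

All coefficients in these expansions are $0$ or $1$. A set $F$ whose coefficients in $\prod_i\Lambda_i$ and $\prod_iL_i'$ differ has at least three positions in some block. Orthogonality under $R$ now gives

$$\max_i\|\Lambda_1\cdots\Lambda_i\|_2\le C,\qquad \Big\|\prod_i\Lambda_i-\frac{dP'}{dR}\Big\|_2^2\le\Big(\sum_iw_i'\Big)\prod_{i}(1+w_i+w_i')\le C\rho^{1/2}. \tag{11}$$

*Step 2: the spiked law.* Telescoping gives

$$\prod_iL_{x,i}-\prod_i\Lambda_i=\sum_i\Big(\prod_{i'<i}\Lambda_{i'}\Big)(L_{x,i}-\Lambda_i)\prod_{i'>i}L_{x,i'}. \tag{12}$$

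Split each subset of $B_i$ of size at least $D$ at its $D$-th position. This yields

$$L_{x,i}-\Lambda_i=\sum_{\substack{F\subseteq B_i,\ |F|<D\\ \partial F\ne\emptyset}}x^{\partial F}Y_F+\sum_{t\in B_i}\Bigg(\sum_{\substack{F\subseteq B_i,\ |F|=D\\ \max F=t}}x^{\partial F}Y_F\Bigg)\prod_{\substack{e\in B_i\\ e>t}}(1+x^{\partial e}Y_e). \tag{13}$$

Insert (13) in (12), multiply by $\psi(M,x)$, and apply $\mathbb E_x\mathbb E_R$. In the $i$-th term, condition on the entries before $B_i$. The factor $\prod_{i'<i}\Lambda_{i'}$ is then a constant independent of $x$. Its expected absolute value is at most $C$, by (11).

For the first sum in (13), take $t=\max B_i$. In either sum, the factors at positions after $t$ form the density of $P_x$ on those entries. After grouping by $|F|$ and $|\partial F|$, each conditional expectation is therefore a quantity $\Delta$ of Lemma 9.

The first sum has boundedly many groups, all with $j\ge1$. Over all blocks it contributes at most $rn^{-\kappa+o(1)}\le n^{-\kappa/2+o(1)}$.

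In the second sum, use the first bound of Lemma 9 when $j<J$ and the second when $j\ge J$. By the choice of $D$ and $J$, each group contributes at most $n^{-K-2+o(1)}$. There are at most $CN\le Cn^K$ groups in total.

Combining these bounds with (11), the difference in the theorem is at most

$$C\rho^{1/4}+n^{-\kappa/2+o(1)}+n^{-2+o(1)}\le Cn^{-\kappa/8}. \qquad\blacksquare$$

**Proof of Theorem 2.** Passing to a subsequence, assume that $\sigma$ converges, and use the same letter for its limit. We claim that, for each fixed $\zeta>0$ and uniformly over small tests,

$$\mathbb E_xP_x(\text{spike})-\zeta\,Q(\text{spike})\le\mathbb E\big(e^{\sigma g-\sigma^2/2}-\zeta\big)_++o(1). \tag{14}$$

The left side is linear in the test, so it suffices to treat an arbitrary sequence of deterministic tests. By Theorem 1, the left side is then at most $\mathbb E_Q(L-\zeta)_++o(1)$, where $L=dP'/dQ$.

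For a cell $c$, put $\theta_c=\mu|c|^{1/2}$ and $U_c=|c|^{-1/2}\sum_{e\in c}T_e$. Under $Q$, the $U_c$ are independent standard Gaussians, independent of $\Sigma_\emptyset$. We have

$$\log L=\mu\Sigma_\emptyset-\tfrac12\mu^2N_\emptyset+\sum_c\big(\log\cosh(\theta_cU_c)-\tfrac12\theta_c^2\big).$$

By (6) and (7), $\max_c\theta_c^2\le Cn^{-1/2}$ and

$$\tau_n^2:=\mu^2N_\emptyset+\tfrac12\sum_c\theta_c^4\le\sigma^2+o(1).$$

Use $\log\cosh z=z^2/2-z^4/12+O(z^6)$, which holds for all real $z$. The quartic terms have mean $-\frac14\sum_c\theta_c^4$ and vanishing variance. The remainder vanishes in $L^1$. Thus, with an error tending to zero in probability,

$$\log L=\mu\Sigma_\emptyset+\tfrac12\sum_c\theta_c^2(U_c^2-1)-\tfrac12\tau_n^2+o_Q(1). \tag{15}$$

Along a further subsequence, $\tau_n\to\tau\le\sigma$. Lyapunov's central limit theorem gives $L\Rightarrow e^{\tau g-\tau^2/2}$. Both $L$ and its limit are nonnegative with mean one, so $L$ is uniformly integrable. Hence

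$$\mathbb E_Q(L-\zeta)_+\to\mathbb E(e^{\tau g-\tau^2/2}-\zeta)_+.$$

By conditional Jensen, this limit is nondecreasing in $\tau$. This proves (14).

Finally take $\zeta=e^{\sigma z_\alpha-\sigma^2/2}$. The expectation on the right of (14) equals $\Phi(\sigma-z_\alpha)-\zeta\alpha$, and the theorem follows. $\blacksquare$

**Proof of Theorem 3.** Store $\Sigma_\emptyset$, the current class sum, the running sum of squares, and a flag for step 1. Round each entry of magnitude at most $\log n$ to a multiple of $N^{-4}$. This takes $O(\log n)$ bits and changes $W$ by $o(1)$.

Under $Q$, the flag is raised with probability $o(1)$. By (6), (7) and Lyapunov's theorem, $W\Rightarrow\mathcal N(0,\sigma^2)$. This gives the size.

Let $\omega_S$ be the sum of the entries of the unit spike over $\mathcal E_S$. Since $\mu\beta=\lambda^2$,

$$W(\mathbf T)=W(\mathbf Z)+\lambda^2\omega_\emptyset+\tfrac12\lambda^4\sum_{S\ne\emptyset}\omega_S^2+\mu\lambda^2\sum_{S\ne\emptyset}\omega_S\Sigma_S(\mathbf Z).$$

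By (6), the last term has variance at most $Cn^{-1/2}\sum_S\omega_S^2$. Consider any sequence of spikes. It suffices to treat three cases.

- In (A), $\omega_\emptyset=0$ and $\sum_S\omega_S^2=1$. Hence $W\Rightarrow\mathcal N(\sigma^2,\sigma^2)$.
- In (S), suppose $\|v\|_\infty\le n^{-1/8}$. We have $\sum_S\omega_Sx^S=\langle v,x\rangle^k$. By the central limit theorem and hypercontractivity, the moments of $\langle v,x\rangle$ converge to those of $g$. So $\omega_\emptyset\to\mathbb Eg^k$ and $\sum_{S\ne\emptyset}\omega_S^2\to\operatorname{Var}(g^k)$. Again $W\Rightarrow\mathcal N(\sigma^2,\sigma^2)$.
- In (S), suppose $\|v\|_\infty>n^{-1/8}$. Some diagonal entry has a mean of magnitude at least $\lambda n^{k/8}$, so the flag is raised with probability $1-o(1)$.

The worst-case power is thus at least $\Phi(\sigma-z_\alpha)-o(1)$. Theorem 2 gives the reverse inequality.

It remains to treat $\widetilde W$. Replacing $\mathbf g$ by a uniform sign vector in its definition gives exactly $W$. A monomial has different Gaussian and sign expectations only if all its exponents are even and one is at least four. Therefore $\widetilde W-W$ has $O(n^{k/2-1})$ linear coefficients of size $O(\mu)$, and $O(n^{k-1})$ quadratic coefficients of size $O(\mu^2)$. Each position occurs in $O(n^{k/2})$ of the quadratic terms.

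This difference is centered under $Q$. Under $Q$ or $P_x$, its mean and variance are consequently

$$O\big(\mu^2n^{k/2-1}+\mu^4n^{k-1}+\mu^6n^{3k/2-1}\big)=O(1/n).$$

So $\widetilde W$ has the same limits as $W$ under these laws. By orthogonal invariance, its law is the same for every unit $v$. $\blacksquare$

**Proof of Corollary 4.** Here $\sigma\to0$. Take $\zeta=1$ in (14). $\blacksquare$

**Proof of Corollary 5.** In (A) the cells are singletons, so (15) reads $\log L=W-\lambda^4/4+o_Q(1)$. Noise of variance $1+\mu^2$ has log-likelihood ratio

$$\frac{\mu^2}{2(1+\mu^2)}\sum_eT_e^2-\frac N2\log(1+\mu^2)=W-\frac{\lambda^4}{4}+o_Q(1)$$

with respect to $Q$. The difference of the two likelihood ratios tends to zero in probability. Both are uniformly integrable, as above, so the difference tends to zero in $L^1(Q)$. Apply Theorem 1 and average over the random seed. $\blacksquare$

**Proof of Proposition 6.** Numbers are stored with $O(\log n)$ bits, as in Theorem 3.

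In (S), choose $m=\lceil n^a\log n\rceil$ distinct sets $S$ of size $2a$, and store their class sums. Put

$$X=m^{-1/2}\sum_Sx^SN_S^{-1/2}\Sigma_S .$$

Since $\mu^2N_S\asymp n^{-a}$, under $P_x$ this has variance $1$ and mean of order $\sqrt{\log n}$.

In (A), choose two disjoint sets $V_1,V_2$ of $m=\lceil\sqrt{n\log n}\rceil$ sites on a shortest axis. Read the $N/n$ fibers $T_{u,\cdot}$ along that axis one at a time. Store $\sum_uT_{u,i}T_{u,i'}$ for $i\in V_1$ and $i'\in V_2$. Put

$$X=\frac1{m\sqrt{N/n}}\sum_u\Big(\sum_{i\in V_1}x_iT_{u,i}\Big)\Big(\sum_{i'\in V_2}x_{i'}T_{u,i'}\Big).$$

Under $P_x$ this has mean $\lambda^2m/\sqrt n$ and variance $1+2\mu^2m=O(1)$.

In both cases $X$ is a function of $(M,x)$ up to rounding, and $\mathbb E_x\mathbb E_{P'}X^2=O(1)$. Take $\psi=\mathbf 1\{X>(\log n)^{1/4}\}$. $\blacksquare$

**Proof of Lemma 7.** The polynomial $h(x)=\sum_{e\in B}x^{\partial e}$ has degree at most $k$, and $\|h\|_2^2\le N\rho$ by (10). The number of sets in question is at most

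$$\mathbb E_x[x^Sh^d]\le\|h\|_d^d\le C(N\rho)^{d/2}.$$

Multiply by $\gamma^{2d}\le CN^{-d/2}$. $\blacksquare$

**Proof of Lemma 8.**

*Step 1: reduction to one graph.* List the positions of each $F\in\mathcal F$ in increasing order. Pair slots carrying equal sites until exactly one slot remains for each site of $\partial F$. This defines a graph $H$ on the vertex set $[d]$, with loops and multiple edges allowed, and with $j$ open edges.

There are boundedly many such graphs, so we may treat one $H$ at a time. A labeling $\iota$ assigns a site to every edge, including the open ones. In (A), the site must belong to the axis of that edge. The labeling determines a position $e^b(\iota)$ at each vertex $b$. The sums to be bounded become

$$X_m=\sum_\iota\chi(\iota)\,\tilde\phi_m(\iota_{\rm open})\prod_{b=1}^dY_{e^b(\iota)}.$$

Here $\chi(\iota)\in\{0,1\}$ vanishes unless the $d$ positions are distinct. The array $\tilde\phi_m$ equals $\phi_m$ on tuples of distinct sites and is zero elsewhere. Its Euclidean norm is at most $\sqrt{j!}$.

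*Step 2: decoupling.* Give every position an independent uniform mark in $[d]$. Keep only the labelings in which $e^b(\iota)$ has mark $b$ for every $b$. Each contributing labeling survives with probability $d^{-d}$. By Jensen's inequality, at the cost of a factor $d^d$, it suffices to treat fixed marks.

Different vertices now use disjoint sets of variables. We may therefore let vertex $b$ use an independent copy $Y^{(b)}$ of $Y$. The coefficients $\chi$ still lie in $\{0,1\}$ and do not depend on $m$.

*Step 3: closed components.* Let $H_0$ be the union of the components with no open edge, and let $H_1$ be the rest. Write $d_0,d_1$ for their numbers of vertices, and $\iota=(\iota_0,\iota_1)$. Put

$$\chi'(\iota_1)=\sum_{\iota_0}\chi(\iota_0,\iota_1)\prod_{b\in H_0}Y^{(b)}_{e^b(\iota_0)},\qquad \Xi=\max_{\iota_1}|\chi'(\iota_1)|.$$

There are $N^{d_0/2}$ labelings $\iota_0$, and they give distinct monomials. For even $u$, expand the $u$-th moment, use (9), and apply Gaussian hypercontractivity. This gives

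$$\|\chi'(\iota_1)\|_u\le u^{d/2}(2\mu)^{d_0}N^{d_0/4}\le Cu^{d/2}.$$

There are at most $N^d$ labelings $\iota_1$. Taking $u\asymp\log n$ gives $\mathbb E\,\Xi\le C(\log n)^{d/2}$.

*Step 4: open components.* Condition on the variables of $H_0$. Expanding the $q$-th moment and using (9) gives the conditional bound

$$\|X_m\|_q\le\Xi\,(2\mu)^{d_1}\Big\|\sum_{\iota_1}|\tilde\phi_m(\iota_{\rm open})|\prod_{b\in H_1}g^{(b)}_{e^b(\iota_1)}\Big\|_q .$$

We apply (5) to the last norm. Fix a partition $\mathcal P$ of the vertices of $H_1$, and unit arrays $y_I$ for $I\in\mathcal P$. Let $\nu_I$ be the number of labelings of the edges with both ends in $I$, including loops. Call the other slots of $I$ *outer*, and let $j_I$ be their number.

Sum $y_I$ over the labels of its internal edges. By Cauchy–Schwarz, the result is an array on the outer slots with norm at most $\nu_I^{1/2}$. Among these arrays and $|\tilde\phi_m|$, each remaining label occurs in exactly two different factors.

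Contracting two arrays along all their common labels gives an array whose norm is at most the product of their norms. Repeating this shows that $\|\mathsf A\|_{\mathcal P}\le\sqrt{j!}\prod_I\nu_I^{1/2}$. Hence

$$\|X_m\|_q\le C\,\Xi\,\max_{\mathcal P}\prod_{I\in\mathcal P}\big(q\,\mu^{2|I|}\nu_I\big)^{1/2}. \tag{16}$$

*Step 5: the cost of a part.* Every component of $H_1$ has an open edge, so $j_I\ge1$. Also $\sum_Ij_I\ge j$. Write $n_o$ for the length of the axis of a slot $o$. Since $\mu^2=\lambda^2N^{-1/2}$,

$$\mu^{2|I|}\nu_I=\lambda^{2|I|}\prod_{o\text{ outer in }I}n_o^{-1/2}\le Cn^{-j_I/2}. \tag{17}$$

Parity gives a second bound.

- In (S), $j_I\equiv k|I|\pmod 2$. So $j_I\ge2a$, and (17) is at most $C\lambda^2n^{-a}$.
- In (A) with $|I|$ odd, each axis has an outer slot. So $j_I\ge k$, and (17) is at most $C\lambda^2N^{-1/2}=C\beta^2/N$.
- In (A) with $|I|$ even, $j_I$ is even and $|I|\ge2$. So $j_I\ge2$, and (17) is at most $C\lambda^4/n=C\beta^4/(nN)$.

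In every case $j_I\ge2a$, and (17) is at most $C/s_*$. Thus (16) gives $\|X_m\|_q\le C\,\Xi\,\Gamma^{1/2}$.

There are at most $2^q$ indices $m$, so the conditional expectation of $\max_m|X_m|$ is at most $2\max_m\|X_m\|_q$. Averaging over the variables of $H_0$ finishes the proof. $\blacksquare$

**Proof of Lemma 9.** Since $0\le f\le1$, Cauchy–Schwarz and Lemma 7 give

$$|\Delta|^2\le\gamma^{2d}|\mathcal F|\le C|V|^j\rho^{d/2}.$$

As $|V|\le kn^K$, this is the first bound. For the second, we treat the two kinds of small algorithm separately.

*Case (i): one pass.* We have $f(y,x)=f_{m(y)}(x)$, where $m(y)$ is the state after position $t$. Let $\phi_m$ be the vector of degree-$j$ Fourier coefficients of $f_m$. By Parseval's identity, its norm is at most $1$. Moreover,

$$|\Delta|\le\mathbb E_y\max_m\Big|\sum_{F\in\mathcal F}\phi_m(\partial F)Y_F\Big|.$$

Apply Lemma 8 with $q=2s$. Since $\beta\ge1$, we have $s_*\le n^K$. Each factor of $\Gamma$ is therefore at most

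$$2\min\big(n^{-\varepsilon},n^{K-j_i/2}\big)\le2n^{-2\kappa j_i}.$$

For the last inequality, use the first term when $j_i\le4K$ and the second otherwise. So $\Gamma^{1/2}\le Cn^{-\kappa j}$.

*Case (ii): several passes.* Put $q=2ps$. Let $m$ record the states after positions $t$ and $N$ in every pass. There are at most $2^q$ records.

A run has record $m$ exactly when $y$ lies in a set $G_m$ and the later entries lie in a set $G_m'$. Indeed, each side only has to carry its recorded incoming states to its recorded outgoing states. Writing $M_m$ for the last state of the record, we obtain

$$f(y,x)=\sum_m\mathbf 1_{G_m}(y)f_m(x),\qquad f_m(x)=\psi(M_m,x)\,P_x(G_m')\in[0,1].$$

For each $y$ we have $\sum_m\mathbf 1_{G_m}(y)\,\mathbb Ef_m\le1$. By (4) and Hölder's inequality,

$$\sum_m\mathbf 1_{G_m}(y)\|f_m^{=j}\|_2\le q^{j/2}\sum_m\mathbf 1_{G_m}(y)(\mathbb Ef_m)^{1-1/q}\le2q^{j/2}.$$

Apply Lemma 8 to the normalized coefficient vectors of the nonzero $f_m^{=j}$. This gives $|\Delta|\le C(\log n)^{d/2}(q^j\Gamma)^{1/2}$.

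Since $j_i\ge2a$, we have $1+j_i\le j_i(2a+1)/(2a)$. Condition (ii) gives $q^{(2a+1)/(2a)}\le Cn^{1/2-\varepsilon}$. Therefore

$$q^j\,\Gamma\le\max\prod_iq^{1+j_i}n^{-j_i/2}\le Cn^{-\varepsilon j}\le Cn^{-2\kappa j},$$

which proves the second bound. $\blacksquare$
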